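# Dynamic Information Design: A Short Proof of the Farhadi–Teneketzis Theorem on Sequential Information Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal observes when a system jumps from a good state to an absorbing bad state. He commits to a disclosure policy so as to maximize the expected time at which a forward-looking detector declares the jump. The horizon is finite, and the detector pays 1 for a false alarm and $c>0$ per period of delay. For a geometrically distributed jump, Farhadi and Teneketzis proved that it is optimal to reveal nothing before a threshold time, randomize at that time, and reveal the state afterwards. We give a short, self-contained proof of their theorem, including its algorithm and utility formula. One pathwise inequality replaces the eight lemmas of the original argument. The proof works for every distribution of the jump time. It also shows that the principal's optimal gain over full disclosure is the detector's no-information cost divided by $c$.

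## 1 Introduction

An agent who controls what others know can steer their decisions without paying them. Information design, or Bayesian persuasion [2], asks how he should do so. The question is harder when the state evolves and the receiver looks ahead. Past messages shape her belief and promised messages shape her value of waiting, so the incentive constraints of different dates are coupled.

Farhadi and Teneketzis [1] solved one such problem. A detector (she) wants to declare a jump soon after it occurs, but not before. Her only source of information is a principal (he), who wants her to declare late. Their main theorem identifies an optimal mechanism with a single time threshold and gives an algorithm for computing it.

In this paper we prove that theorem by bounding the principal's utility and then meeting the bound. The detector pays $c$ for each period that the principal gains beyond the jump, and she will not pay more for delay, in expectation, than it would cost her to act without him. A threshold mechanism can charge her exactly that amount.

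### 1.1 Review of Related Works

**The original proof.** The argument in [1] narrows the class of mechanisms in stages. It discards irrelevant message histories and removes the dependence on the jump time by backward induction. It then uses concavity properties of the detector's dynamic program to show that the principal should never recommend a false alarm. Finally, an exchange argument moves concealment to earlier dates. These reductions take eight lemmas, proved in eight appendices. We know of no other proof of the theorem. All comparisons and numbering here refer to the arXiv version of [1].

**Myopic receivers.** Ely [3] and Renault, Solan and Vieille [4] study the disclosure of a Markov state to a receiver who ignores future information. In [3], as here, the sender wants to delay the response to an irreversible event.

**Forward-looking receivers.** The method of relaxing obedience to an initial participation constraint, and then making that constraint bind, is not ours. Ely and Szydlowski [5] use it with a fixed state. Senkov [6] uses it with an evolving project whose completion is disclosed after a postponement, and his argument is the closest to ours in spirit. Koh and Sanguanmoo [7] show, for a fixed state, that optimal attention capture leaves the receiver no surplus. They credit Knoepfle, and Hébert and Zhong, with solving linear cases through the time-zero constraint. Koh, Sanguanmoo and Zhong [8] develop a duality theory for a fixed state with one obedience constraint per date. A silent phase followed by full transparency also appears in the moral hazard model of Ely, Georgiadis and Rayo [9]. These papers treat other models, and we use none of their results.

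### 1.2 Contribution

The model, the optimal mechanism and the algorithm are due to [1]. Our contribution is the proof. We rewrite each constraint for keeping silent as a comparison between two declaration times. In this form the constraint bounds the utility of every obedient mechanism, and it also shows which threshold mechanisms are obedient.

The first use replaces all the reductions of [1]. The remainder of our proof parallels the short closing part of theirs. We need no dynamic programming, backward induction, exchange argument or duality, and we do not use the Markov property.

### 1.3 Organization of the Paper

Sections 2 and 3 give the model and the design problem. Section 4 states the theorem and contains its entire proof. Section 5 draws some consequences, which are proved in the appendices, and Section 6 concludes.

## 2 Model

Time runs over $\mathcal T=\{1,\dots,T\}$. The state is good before a random jump time $\theta\in\{1,\dots,T+1\}$ and bad from $\theta$ onward. The value $\theta=T+1$ means that no jump occurs. In [1] the state is a Markov chain, with $\mathbb P(\theta>t)=\mu(1-q)^{t-1}$ for $t\in\mathcal T$. We allow any commonly known distribution and write $F(t)=\mathbb P(\theta\le t)$.

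In each period the principal sees the state and sends a message, following a policy to which he committed at the outset. The detector then either keeps silent ($k$) or declares the jump ($d$), which ends the process. Never declaring counts as declaring at $T+1$. A declaration at time $t$ gives the principal utility $t-1$ and costs the detector

$$
J(t)=\mathbf 1_{\{t<\theta\}}+c\,(t-\theta)^+,\qquad c>0 .
$$

Thus $J(t)$ is a random variable, whose dependence on $\theta$ we suppress. If the detector ignores the messages and declares at a fixed time $t\in\{1,\dots,T+1\}$, her expected cost is

$$
C(t)=\mathbb E\,J(t)=\mathbb P(\theta>t)+c\sum_{l=1}^{t-1}F(l). \tag{1}
$$

Her *no-information cost* is $C^*=\min_{1\le t\le T+1}C(t)$. We write $a\vee b=\max(a,b)$.

## 3 The Dynamic Information Design Problem

### 3.1 Problem Formulation

A (direct) *mechanism* $\rho$ draws each recommendation $m_t\in\{k,d\}$ with probabilities that depend on the states up to time $t$ and on the earlier recommendations. We generate $m_1,\dots,m_T$ as if the detector never stopped. Let $\tau$ be the first time at which $d$ is recommended, and let $\tau_t^+$ be the first such time after $t$. Each equals $T+1$ if there is no such time.

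The mechanism is *obedient* if, for every $t\in\mathcal T$,

$$
\mathbb E\big[(J(\tau)-J(t))\,\mathbf 1_{\{\tau>t\}}\big]\le 0, \tag{O1}
$$

$$
\mathbb E\big[(J(t)-J(\tau_t^+))\,\mathbf 1_{\{\tau=t\}}\big]\le 0. \tag{O2}
$$

By (O1), a detector who has only been told to keep silent does not gain by declaring now. By (O2), she does not gain by ignoring the first $d$ and waiting for the next one.

These are constraints (7) and (8) of [1], each multiplied by the probability of its message history. The continuation costs in [1] omit the delay cost $c(t-\theta)^+$ already incurred, which is common to both sides and cancels. The principal's problem is

$$
\max_\rho\ \mathbb E[\tau-1]\quad\text{subject to (O1) and (O2).} \tag{P}
$$

### 3.2 Features of the Problem

The objective can be measured in the detector's units. Put

$$
D(\rho)=c\,\mathbb E[\tau-\theta],\qquad\text{so that}\qquad \mathbb E[\tau-1]=\mathbb E\theta-1+D(\rho)/c. \tag{2}
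$$

Problem (P) therefore asks for the largest $D(\rho)$.

One would like to bound $D(\rho)$ using the participation constraint $\mathbb E J(\tau)\le C^*$. However, (O1) and (O2) exclude only certain one-step deviations, and they do not imply participation. For example, take $T=3$, $\mu=0.9$, $q=0.3$ and $c=1$, so that $C(1),\dots,C(4)$ equal $0.9,\ 0.73,\ 0.911,\ 1.029$. The mechanism that always sends $d,k,k$ is obedient, because $C(1)\le C(4)$. Yet it costs the detector $0.9>C^*$. To cover every feasible point of (P), we derive our bound from (O1) itself.

## 4 An Optimal Sequential Information Disclosure Mechanism

**Definition 1** ([1])**.** Let $n\in\mathcal T$ and $r\in[0,1]$. The *time-based prioritized* mechanism $(n,r)$ always recommends $k$ in the good state. In the bad state, if $d$ has not yet been sent, it recommends $k$ with probability $1$ when $t<n$, with probability $r$ when $t=n$, and with probability $0$ when $t>n$. Its recommendations in the bad state after a $d$ are arbitrary.

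The pair $(n,r)$ is called $(n_p,q_{n_p})$ in [1]. Since $(n,1)$ and $(n+1,0)$ are the same mechanism, the family is indexed by $x=n+r\in[1,T+1]$.

**Algorithm 1** ([1])**.** For $n=1,\dots,T$, compute

$$
r_n=\min_{1\le t\le n}\ \frac1{F(n)}\left(\frac{\mathbb P(\theta>t)}{c}-\sum_{l=t}^{n-1}F(l)\right),
$$

with $r_n=+\infty$ if $F(n)=0$. Return $(n,r_n)$ for the first $n$ with $r_n<1$. If there is no such $n$, return $(T,1)$.

**Remark 1.** The pseudocode in [1] does not spell out the two boundary conventions above. The last one is needed because $r_T$ can exceed $1$. The algorithm presupposes $c>0$; if $c=0$, the mechanism $(T,1)$ is trivially obedient and optimal.

**Theorem 1** (Theorem 1 of [1], for any prior)**.** *Let $c>0$, and let $\theta$ have any distribution on $\{1,\dots,T+1\}$.*

1. *Among the obedient time-based prioritized mechanisms, $n+r$ has a largest value $x^*$. A mechanism $\rho^*=(n^*,r^*)$ with $n^*+r^*=x^*$ solves Problem (P). If $C^*>0$, no other value of $n+r$ gives a solution. If $C^*=0$, every time-based prioritized solution has $\tau=\theta$ almost surely.*

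2. *Algorithm 1 returns $\rho^*$.*

3. *The principal's optimal expected utility is*
$$
n^*-1+r^*\,\mathbb P(\theta\le n^*)+\sum_{t=n^*}^{T}\mathbb P(\theta>t)\;=\;\mathbb E\theta-1+\frac{C^*}{c}. \tag{3}
$$

**Outline of the proof of Theorem 1.** Step 1 shows that every obedient mechanism has $D\le C^*$. Step 2 shows that for time-based prioritized mechanisms this condition is also sufficient for obedience. Step 3 raises the threshold until $D=C^*$.

**Proof of Theorem 1.**

**Step 1.** The time $\tau\vee t$ equals $\tau$ on $\{\tau>t\}$ and equals $t$ elsewhere. Hence (O1) at time $t$ says exactly that

$$
\mathbb E\,J(\tau\vee t)\le C(t). \tag{4}
$$

This also holds, trivially, for $t=T+1$. On every sample path,

$$
c\,(\tau-\theta)\ \le\ c\,\big((\tau\vee t)-\theta\big)\ \le\ J(\tau\vee t). \tag{5}
$$

Taking expectations and minimizing over $t$ gives

$$
D(\rho)\le C^*\qquad\text{for every obedient }\rho. \tag{6}
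$$

**Step 2.** Consider the mechanism $(n,r)$, and toss its one coin in advance. Then $\tau=\theta\vee N$, where $N$ is independent of $\theta$ and equals $n+1$ with probability $r$ and $n$ otherwise. In particular $\tau\ge\theta$, so $J(\tau)=c(\tau-\theta)$. We check the constraints.

- (O2) holds. On $\{\tau=t\}$ the jump has occurred, so waiting only adds cost.
- (O1) holds for $t>n$. Here $N\le t$, so on $\{\tau>t\}$ we have $\tau=\theta$ and $J(\tau)=0$.
- For $t\le n$ we have $\tau\vee t=\tau$, so (O1), in the form (4), reads $D(n,r)\le C(t)$.

Combining these with (6), we obtain

$$
(n,r)\text{ is obedient}\iff D(n,r)\le\min_{t\le n}C(t)\iff D(n,r)\le C^*. \tag{7}
$$

**Step 3.** The delay $\tau-\theta$ counts the periods $l$ with $\theta\le l<N$. Therefore

$$
D(n,r)=c\left(\sum_{l=1}^{n-1}F(l)+rF(n)\right). \tag{8}
$$

As a function of $x=n+r$, this is continuous and nondecreasing. It runs from $0$ at $x=1$ to $C(T+1)\ge C^*$ at $x=T+1$. By (7), the obedient values of $x$ form an interval $[1,x^*]$, and $D=C^*$ at $x^*$. So $\rho^*$ attains the bound (6) and solves (P).

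The slopes $cF(n)$ are nondecreasing, so $D$ is strictly increasing wherever it is positive. This gives uniqueness when $C^*>0$. When $C^*=0$, the relations $D=0$ and $\tau\ge\theta$ give $\tau=\theta$ almost surely. This proves part 1.

By (1) and (8), the middle condition in (7) is $r\le r_n$. Hence $r_n\ge1$ whenever $n+1\le x^*$, and $r_n=x^*-n$ when $n\le x^*<n+1$. Algorithm 1 therefore returns $\rho^*$, including when $x^*=T+1$. This proves part 2.

Finally, substituting $D=C^*$ in (2) gives the right side of (3). Substituting (8) and $\mathbb E\theta-1=\sum_{t=1}^T\mathbb P(\theta>t)$ in (2) gives the left side. $\square$

## 5 Results and Discussion

We keep the assumptions of Theorem 1. Let $\tau^{No}$ be any minimizer of $C(t)$, that is, an optimal declaration time for an uninformed detector.

**Feature 1.** Full disclosure gives the principal $\mathbb E\theta-1$. By (3), strategic disclosure adds exactly $C^*/c$. In the example of Section 3.2, Algorithm 1 returns $(3,\ 0.26/0.559)$, and the principal's utility is $1.971+0.73=2.701$.

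**Feature 2.** The equality case of (5) describes all the solutions of (P), whether or not they have a threshold form. The second part below recovers Theorem 2 of [1], whose proof there already links the algorithm to $C(t)$.

**Theorem 2.**

1. *An obedient mechanism solves (P) if and only if $\tau\ge\theta$ almost surely and $\mathbb E J(\tau)=C^*$. Every solution has $\tau\ge\tau^{No}$ almost surely.*

2. *If $n\ge\tau^{No}$ and $F(n)>0$, the minimum defining $r_n$ is attained at $t=\tau^{No}$.*

**Feature 3.** In [1], Problem (P) is obtained from the underlying game through the revelation principle and the one-shot deviation principle. Neither is needed to show that $\rho^*$ is optimal in that game, provided an indifferent detector follows its recommendations.

**Theorem 3.** *Under $\rho^*$, following the recommendations minimizes the detector's expected cost among all her strategies. Under any disclosure policy, with any message sets, a cost-minimizing detector gives the principal an expected utility of at most (3).*

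## 6 Conclusion

In the finite-horizon problem of Farhadi and Teneketzis, obedience caps the expected delay beyond the jump at $C^*/c$. Time-based prioritized mechanisms are obedient all the way up to this cap, so the last obedient one is optimal. The argument holds for any distribution of the jump time. It does rely on the linearity of the principal's utility and of the delay cost, which makes his gain proportional to her loss.

## Appendix A: Proof of Theorem 2

Suppose that $\rho$ solves (P), so that $D(\rho)=C^*$, and take $t=\tau^{No}$. By (4), both inequalities in (5) are then equalities almost surely. The first gives $\tau\ge\tau^{No}$. The second then reads $c(\tau-\theta)=J(\tau)$, which forces $\tau\ge\theta$ and $\mathbb E J(\tau)=C^*$. Conversely, these two properties give $D(\rho)=\mathbb E J(\tau)=C^*$, so an obedient mechanism that has them is optimal by (6).

For part 2, by (1) and (8), the expression minimized in Algorithm 1 equals $\big(C(t)-D(n,0)\big)/\big(cF(n)\big)$. It is smallest at $t=\tau^{No}$. $\square$

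## Appendix B: Proof of Theorem 3

Randomized strategies are mixtures of pure ones. So fix a pure strategy against $\rho^*$, and let $\sigma$ be its declaration time. Let $t$ be the time at which it declares when every message is $k$, with $t=T+1$ if it never does.

On $\{\tau>t\}$ we have $\sigma=t$. On $\{\tau\le t\}$ we have $\sigma\ge\tau\ge\theta$, and hence $J(\sigma)\ge J(\tau)$. Therefore

$$
\mathbb E J(\tau)-\mathbb E J(\sigma)\le\mathbb E\big[(J(\tau)-J(t))\,\mathbf 1_{\{\tau>t\}}\big]\le0 .
$$

The last inequality is (O1) if $t\le T$, and the event is empty if $t=T+1$.

Now take any disclosure policy, and let $\sigma$ be the declaration time of a cost-minimizing detector. She could ignore the messages, so $c\,\mathbb E[\sigma-\theta]\le\mathbb E J(\sigma)\le C^*$. Hence $\mathbb E[\sigma-1]\le\mathbb E\theta-1+C^*/c$. $\square$
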